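# LOCAL MINIMIZERS ON COMPACT MANIFOLDS WITH HEAVY-TAILED ORACLES: A THRESHOLD AT $p=3/2$ FOR REGULAR STEPSIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unclipped Riemannian stochastic subgradient descent (RSSG) is known to approach stationarity when its oracle has only a finite $p$-th moment, $1<p\le2$. We study when it reaches local minimizers. The objective is weakly convex on a compact connected manifold and has finitely many critical points, each a local minimizer or an active strict saddle. This holds for generic semialgebraic weakly convex problems. The oracle is unbiased, and its noise excites every tangent direction. Call the stepsizes regular if they are nonincreasing and $\inf_t\eta_{2t}/\eta_t>0$. For regular stepsizes, we prove that RSSG converges almost surely to a local minimizer under every such oracle if and only if
$$\sum_t\eta_t^{\,p}<\infty\qquad\text{and}\qquad\sum_t\eta_t^{\,p/(2p-2)}=\infty .$$
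At $p=2$ these are the Robbins–Monro conditions. They exclude $\eta_t=1/t$ for every $p<2$, and they are compatible exactly when $p>3/2$. In contrast, one irregular schedule with abrupt drops succeeds for every $p\in(1,2]$. The same threshold appears for small constant stepsizes. Above it, most iterates lie near local minimizers over long horizons. Below it, with the exponential map as retraction, a suitable oracle keeps most iterates near a global maximizer.

## 1 INTRODUCTION

Nonsmooth estimation under orthogonality constraints leads to the problem $\min_{x\in\mathcal M}f(x)$, with $f$ weakly convex and $\mathcal M$ a compact embedded manifold. The basic method is RSSG (X. Li et al., 2021),
$$x_{t+1}=\mathcal R_{x_t}(-\eta_t\widetilde v_t),\tag{1}$$
where $\mathcal R$ is a retraction and $\widetilde v_t$ is an unbiased tangent subgradient. Anonymous (2026) shows that (1) needs no clipping when the noise has only a bounded $p$-th moment. With stepsize of order $T^{-1/p}$, the averaged squared stationarity residual is $\widetilde O(T^{-(p-1)/p})$ with high probability.

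That guarantee does not distinguish minimization from maximization. A compact manifold always contains a global maximizer, which is a critical point. Under light tails, avoidance theorems close this gap: noise that excites the unstable directions prevents convergence to strict saddles (Pemantle, 1990; Davis et al., 2021; Bianchi et al., 2024). Does RSSG still find local minimizers when the variance is unbounded?

Heavier tails might be expected to make escape easier, but they can also prevent it. Throughout, let
$$q=\frac p{p-1}\ge2 .$$
An unbiased oracle with bounded $p$-th moment can exert a force of size $b$ on all but a fraction $b^q$ of its calls. The remaining calls restore the mean through large spikes. Ordinary fluctuations near a saddle have size $\sqrt{\eta_t}$, so a restoring force $b\asymp\sqrt{\eta_t}$ contains them. If $\sum_t\eta_t^{q/2}<\infty$, the spikes may never occur. Convergence, on the other hand, requires $\sum_t\eta_t^p<\infty$. The two constraints meet when $q/2=p$, that is, at $p=3/2$.

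The main work is to show that, above this threshold, no oracle holds the iterates more effectively. The proof must allow for history-dependent noise, a nonsmooth saddle, and steps far outside the region where the retraction is accurate. We construct a potential with drift at least $c\,\eta_t^{q/2}$ in all these situations.

**Table 1:** Schedules that give almost sure convergence to a local minimizer under every admissible oracle (Assumption 3.1), for objectives satisfying Assumption 3.3.

| Moment order | Power laws $t^{-\gamma}$ | Some regular schedule | Abrupt schedule |
|---|---|---|---|
| $p=2$ | $1/2<\gamma\le1$ | Yes | Yes |
| $3/2<p<2$ | $1/p<\gamma\le2-2/p$ | Yes | Yes |
| $1<p\le3/2$ | None | No | Yes |

Under these two assumptions, the paper makes three contributions.

- We give necessary and sufficient conditions on regular stepsizes for convergence to local minimizers (Theorem 5.4). The criterion is worst-case over oracles, and it is exact for each individual objective and retraction.
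- We show that abrupt stepsize drops overcome the threshold. One schedule works for all $p\in(1,2]$ without clipping, batching, or knowledge of the noise parameters (Theorem 5.5).
- For constant stepsizes and $p>3/2$, we bound the time spent away from local minimizers with high probability. At stepsize $T^{-1/p}$ this fraction of time is $\widetilde O(T^{-(2p-3)/(2p-2)})$, and the exponent is sharp (Theorem 5.6).

## 2 RELATED WORK

**Unclipped methods under heavy tails.** Fatkhullin et al. (2025) and Zhu et al. (2026) prove finite-moment stationarity bounds in Euclidean space. Anonymous (2026) treats compact manifolds, and we use the $p$-order descent inequality of that paper. Almost sure convergence of stochastic approximation with infinite variance goes back to Krasulina (1969). Nguyen et al. (2026) study the role of $\sum_t\eta_t^p<\infty$. The new part of our criterion is the second series.

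**Avoidance of smooth saddles.** Pemantle (1990) treats bounded noise. Brandière and Duflo (1996) and Raimond and Tarrès (2023) work with moments of order at least two, and Hsieh et al. (2023) treat Riemannian methods with light-tailed noise. Qiu et al. (2026) replace excitation by regularity of the individual sample maps, which we do not assume. We follow Pemantle's two-stage plan: first separate the iterate from an invariant manifold, then show that it leaves. To our knowledge, neither avoidance nor its failure had been characterized under excitation and a $p$-th moment bound alone when $p<2$.

**Nonsmooth saddles.** Davis and Drusvyatskiy (2022) introduced active strict saddles. The closest results to ours are those of Davis et al. (2021) and Bianchi et al. (2024), who prove generic convergence of stochastic subgradient methods to local minimizers. The latter paper assumes fourth moments, stepsizes of order $t^{-\gamma}$, and a Verdier condition. We borrow their projection onto the active manifold and their aiming inequality. In place of the Verdier condition we use a Hölder estimate implied by weak convexity. The recent counterexamples of S. Li and Hu (2026) and J. Li (2026) concern objectives outside the weakly convex class. Our obstruction occurs already for smooth Morse functions.

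**Rare large samples.** Rare spikes are a standard device in heavy-tailed lower bounds (Zhang et al., 2020). They can also help SGD leave narrow minima (Wang et al., 2022). We use the force that compensates for the spikes to stabilize an unstable point.

## 3 PROBLEM SETTING AND GEOMETRIC PRELIMINARIES

Let $\mathcal M\subset\mathbb R^d$ be a compact connected $C^\infty$ submanifold of positive dimension, without boundary. Write $\tau$ for its reach and $P_x$ for the orthogonal projection onto $\mathrm T_x\mathcal M$. Let $f:\mathbb R^d\to\mathbb R$ be $\rho$-weakly convex, and let $G$ bound its subgradients on $\mathcal M$. Set $\partial_{\mathcal M}f(x)=P_x\partial f(x)$. A point $x$ is *critical* if $0\in\partial_{\mathcal M}f(x)$.

For $x,y\in\mathcal M$, the reach inequality (Federer, 1959) states that
$$\|(I-P_x)(y-x)\|\le\|y-x\|^2/(2\tau).\tag{2}$$
Insert (2) into the ambient subgradient inequality. With $\rho_{\mathcal M}=\rho+G/\tau$, this gives the bound of X. Li et al. (2021) and Anonymous (2026):
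$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac{\rho_{\mathcal M}}2\|y-x\|^2,\qquad v\in\partial_{\mathcal M}f(x).\tag{3}$$

The iterate $x_t$ is $\mathcal F_{t-1}$-measurable, and $\mathbb E_t,\mathbb P_t$ condition on $\mathcal F_{t-1}$.

**Assumption 3.1** (Admissible oracle). *There are $\sigma,\nu>0$ such that the output $\widetilde v_t\in\mathrm T_{x_t}\mathcal M$ satisfies*
$$\mathbb E_t\widetilde v_t=v_t\in\partial_{\mathcal M}f(x_t),\qquad\mathbb E_t\|\widetilde v_t-v_t\|^p\le\sigma^p,\qquad\mathbb E_t|\langle\widetilde v_t-v_t,e\rangle|\ge\nu$$
*for every $\mathcal F_{t-1}$-measurable unit vector $e\in\mathrm T_{x_t}\mathcal M$. Its law may depend on time and on the history.*

The first two conditions are the usual finite-moment model. The third is the usual excitation condition, which can be enforced by adding independent tangent Gaussian noise.

### 3.1 Strict saddles

**Definition 3.2** (Active strict saddle). *A critical point $\bar x$ is an active strict saddle if it lies on a $C^4$ submanifold $\mathcal A\subset\mathcal M$ such that:*

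1. *$f|_{\mathcal A}$ is $C^4$, and its Hessian at $\bar x$ has a negative eigenvalue;*
2. *$\operatorname{dist}(0,\partial_{\mathcal M}f(x))$ is bounded away from zero for $x\in\mathcal M\setminus\mathcal A$ near $\bar x$.*

**Assumption 3.3** (Strict saddle property). *There are finitely many critical points. Each is a local minimizer of $f|_{\mathcal M}$ or an active strict saddle.*

Smooth Morse functions satisfy this assumption with $\mathcal A=\mathcal M$. It is also generic for semialgebraic problems, by results of Drusvyatskiy et al. (2016); see Appendix A.

**Proposition 3.4** (Genericity). *If $f$ and $\mathcal M$ are semialgebraic, then $f-\langle w,\cdot\rangle$ satisfies Assumption 3.3 for almost every $w\in\mathbb R^d$.*

### 3.2 Retractions

We allow any Borel map $\mathcal R:\mathrm T\mathcal M\to\mathcal M$ that is $C^2$ near the zero section and satisfies $\mathcal R_x(0)=x$ and $\mathcal R_x'(0)=\mathrm{Id}$. Taylor's theorem for short steps and compactness for long steps give
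$$\|\mathcal R_x(\xi)-x\|\le C\min\{1,\|\xi\|\},\qquad\|\mathcal R_x(\xi)-x-\xi\|\le C\min\{\|\xi\|,\|\xi\|^2\}.\tag{4}$$
The class contains the polar, QR, and exponential retractions. It also contains their compositions with clipping at a fixed radius. Our results for general $\mathcal R$ therefore cover the GeoClip method of Anonymous (2026) when the product of stepsize and clipping threshold is constant.

## 4 STEPSIZE SCHEDULES UNDER HEAVY TAILS

All stepsizes are deterministic, positive, and nonincreasing.

A schedule is *regular* if $\inf_t\eta_{2t}/\eta_t>0$. Examples include power laws, with or without logarithmic factors, and halving the stepsize whenever the iteration count doubles.

A schedule is *abrupt* if it consists of consecutive blocks, the $k$-th having $\lceil1/h_k\rceil$ steps of size $h_k$, where
$$h_k\downarrow0,\qquad h_{k+1}/h_k^{\,q}\to0.\tag{5}$$
An abrupt schedule satisfies $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^p<\infty$. The choice $h_k=2^{-k!}$ satisfies (5) for every $p\in(1,2]$.

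## 5 CONVERGENCE TO LOCAL MINIMIZERS UNDER FINITE-MOMENT NOISE

Positive constants $c,C$ may change between lines. They may depend on $\mathcal M,f,\mathcal R,p,\sigma,\nu$ and on fixed auxiliary choices, but not on time or the initial point. We write $s_\pm=\max\{\pm s,0\}$.

### 5.1 From a saddle to a scalar recursion

The geometry near a saddle reduces to three estimates for one scalar process.

**Lemma 5.1** (Escape coordinate). *Let $\bar x$ be an active strict saddle and $\kappa=\min\{p,3/2\}$. There are a neighborhood $U$ of $\bar x$ and a Lipschitz function $S$ on $\mathcal M$ with the following property. Write $S_t=S(x_t)$ and $\Delta_t=S_{t+1}-S_t$. Under Assumption 3.1, if $x_t\in U$ and $\eta_t$ is sufficiently small, then*
$$\mathbb E_t\Delta_t\ge c\eta_t\big((S_t)_++(S_t)_-^{1/3}\big)-C\eta_t^\kappa,\tag{6}$$
$$\mathbb E_t|\Delta_t|^p\le C\eta_t^p,\tag{7}$$
$$\mathbb P_t(\Delta_t\ge c\eta_t)\ge c.\tag{8}$$

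The function $S$ is the unstable displacement along $\mathcal A$ minus a multiple of $\operatorname{dist}(x,\mathcal A)^{3/2}$ (Appendix B).

Our potential is a function of $S$ with two length scales. It is convex at scale $\sqrt\eta$, where it gains from excitation. It flattens at a larger scale $a$, which limits the contribution of any single spike. The gain per step is of order $\eta^{3/2}/a$, and the loss is of order $(\eta/a)^p$. For $a=K\eta^{(3-q)/2}$, these equal $K^{-1}\eta^{q/2}$ and $K^{-p}\eta^{q/2}$. The gain dominates when $K$ is large.

**Theorem 5.2** (Avoidance). *Suppose Assumption 3.1 holds, and either*

1. *$p>3/2$, $\eta_t\to0$, and $\sum_t\eta_t^{q/2}=\infty$; or*
2. *$p\in(1,2]$ and the schedule is abrupt.*

*Then each active strict saddle has a neighborhood $U$ such that, almost surely, $x_t\notin U$ infinitely often.*

### 5.2 Necessary and sufficient stepsize conditions

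When the series in Theorem 5.2 converges and the schedule is regular, any critical point can capture the iterates.

**Theorem 5.3** (Trapping). *Let $p<2$, let $\bar x$ be any critical point, and let the schedule be regular with $\sum_t\eta_t^{q/2}<\infty$. For every $\sigma>0$ there is an admissible oracle with moment bound $\sigma$ such that $\mathbb P(x_t\to\bar x)>0$ from every initial point.*

The construction in Appendix D tolerates additional Gaussian noise of any fixed variance. A single oracle, depending only on the current point and an i.i.d. seed, traps all the power laws $t^{-\gamma}$ with $2/q<\gamma<1$.

Combining avoidance and trapping gives the main result.

**Theorem 5.4** (Robbins–Monro conditions for local minimizers). *Suppose Assumption 3.3 holds, $p\in(1,2]$, and the schedule is regular. The following are equivalent.*

**(a)** *For every admissible oracle and every initial point, RSSG converges almost surely to a local minimizer.*

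**(b)** *$\sum_t\eta_t^p<\infty$ and $\sum_t\eta_t^{q/2}=\infty$.*

*The implication (b)$\Rightarrow$(a) holds for all nonincreasing schedules. A regular schedule satisfying (a) exists if and only if $p>3/2$.*

For $\eta_t=t^{-\gamma}$, condition (b) reads $1/p<\gamma\le2-2/p$. Hence $\gamma=2/3$ is the only exponent that works simultaneously for all $p\in(3/2,2]$.

### 5.3 One schedule for every moment order

The oracle can contain a displacement only if it is small relative to the current stepsize. A displacement exceeding a large multiple of $\eta^{1/q}$ escapes with probability at least $1/2$. The last step of a block creates a displacement of order $h_k$ with constant probability. By (5), this is much larger than $h_{k+1}^{1/q}$.

**Theorem 5.5** (Abrupt schedules). *Under Assumptions 3.1 and 3.3, RSSG with an abrupt schedule converges almost surely to a local minimizer. In particular, $h_k=2^{-k!}$ works for all $p\in(1,2]$ and all $\sigma,\nu>0$.*

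### 5.4 Constant stepsizes

Let $\mathcal L$ be the set of local minimizers.

**Theorem 5.6** (Time near minimizers and saddles). *Suppose Assumption 3.3 holds and fix $\varepsilon>0$. The following hold for all sufficiently small constant stepsizes $\eta$, with constants independent of $\eta,T,\delta$.*

1. *If $p>3/2$, then for every admissible oracle, initial point, and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\frac{\#\{t\le T:\operatorname{dist}(x_t,\mathcal L)>\varepsilon\}}T\le C\log\frac2\delta\,\log\frac1\eta\left(\frac{\eta^{-q/2}}T+\eta^{p-q/2}\right).\tag{9}$$
2. *For every $p\in(1,2]$, critical point $\bar x$, and $\sigma>0$, there is an admissible oracle, independent of $\eta$, for which the run from $x_1=\bar x$ satisfies*
$$\mathbb P\Big(\max_{t\le T}\|x_t-\bar x\|\le\varepsilon\Big)\ge1-CT\eta^{q/2}.$$
3. *Let $p<3/2$ and let $\mathcal R$ be the exponential map. For every critical point $\bar x$ and $\sigma>0$, there is an admissible oracle, depending on $\eta$ but with $\nu$ independent of $\eta$, such that from every initial point*
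$$\mathbb P(\|x_t-\bar x\|>\varepsilon)\le e^{-c\eta^p(t-1)}+C\eta^{q/2-p}.$$

Take $\eta\asymp T^{-1/p}$, the stepsize of Anonymous (2026). For $p>3/2$, (9) becomes $\widetilde O(T^{-(2p-3)/(2p-2)})$. Part 2, applied to the first $c\eta^{-q/2}$ steps at a saddle, shows that this exponent is sharp for small $\varepsilon$. For $p<3/2$, part 2 shows that an entire run started at a global maximizer can stay near it with probability tending to one.

## 6 CONCLUSION

Under a finite $p$-th moment, reaching stationarity and reaching a local minimizer require different stepsizes. For objectives with the strict saddle property and regular schedules, the condition $\sum_t\eta_t=\infty$ must be replaced by $\sum_t\eta_t^{p/(2p-2)}=\infty$. This produces the threshold $p=3/2$, which abrupt schedules overcome.

The criterion is worst-case over oracles, so particular noise laws may behave better. Our finite-horizon constants depend on the objective. We do not classify all irregular schedules or give a rate for abrupt ones.

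## A CRITICAL POINTS AND PROXIMAL DESCENT

For $J\in C^2(\mathbb R^d)$, (4) gives $|J(\mathcal R_x(\xi))-J(x)-\langle\nabla J(x),\xi\rangle|\le C_J\|\xi\|^p$. Since $\mathbb E_t\|\widetilde v_t\|^p\le(G+\sigma)^p$,
$$\big|\mathbb E_tJ(x_{t+1})-J(x_t)+\eta_t\langle\nabla J(x_t),v_t\rangle\big|\le C_J\eta_t^p.\tag{10}$$
The constant depends on $J$ only through its first two derivatives on the convex hull of $\mathcal M$.

Let $\bar\rho=\rho_{\mathcal M}+1$ and $\Phi(x)=\min_{y\in\mathcal M}\{f(y)+\frac{\bar\rho}2\|y-x\|^2\}$. Fix a measurable minimizer $\widehat x$, and set $\Theta(x)=\bar\rho\|x-\widehat x\|$. Minimality and (3) give $\langle v_t,x_t-\widehat x_t\rangle\ge\frac12\|x_t-\widehat x_t\|^2$. Apply (10) to $\frac{\bar\rho}2\|\cdot-\widehat x_t\|^2$, and use $\widehat x_t$ as a competitor in $\Phi(x_{t+1})$. This recovers the inequality of Anonymous (2026),
$$\mathbb E_t\Phi(x_{t+1})\le\Phi(x_t)-c\eta_t\Theta(x_t)^2+C\eta_t^p.$$
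Because $\Phi$ is bounded on $\mathcal M$,
$$\mathbb E\sum_{t\le T}\eta_t\Theta(x_t)^2\le C\Big(1+\sum_{t\le T}\eta_t^p\Big).\tag{11}$$

If $y_j\to y$ and $\Theta(y_j)\to0$, then $y$ minimizes $f+\frac{\bar\rho}2\|\cdot-y\|^2$ on $\mathcal M$, so $y$ is critical. Thus $\Theta$ is bounded away from zero outside every neighborhood of the critical set.

Suppose that set is finite. For a critical point $\bar x$ and small $\epsilon>0$, let $\chi_{\bar x,\epsilon}:\mathbb R^d\to[0,1]$ be smooth, equal to one on the ball $B(\bar x,\epsilon)$, and zero outside $B(\bar x,2\epsilon)$. Then $\|\nabla\chi_{\bar x,\epsilon}\|\le C\Theta^2$ on $\mathcal M$. By (10) and (11),
$$\mathbb E\sum_{t\le T}\big|\mathbb E_t\chi_{\bar x,\epsilon}(x_{t+1})-\chi_{\bar x,\epsilon}(x_t)\big|\le C\Big(1+\sum_{t\le T}\eta_t^p\Big).\tag{12}$$

**Lemma A.1.** *If the critical set is finite, $\sum_t\eta_t=\infty$, and $\sum_t\eta_t^p<\infty$, then $x_t$ converges almost surely to a critical point.*

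*Proof.* Consider the Doob decomposition of $\chi_{\bar x,\epsilon}(x_t)$. By (12), its predictable part converges absolutely and its martingale part is bounded in $L^1$. Hence $\chi_{\bar x,\epsilon}(x_t)$ converges almost surely, simultaneously for all critical $\bar x$ and small rational $\epsilon$.

By (11), $\liminf_t\Theta(x_t)=0$, so some critical point $\bar x$ is a limit point. For this point, $\chi_{\bar x,\epsilon}(x_t)\to1$ for every such $\epsilon$. Therefore $x_t\to\bar x$. □

*Proof of Proposition 3.4.* Apply Corollary 4.8 of Drusvyatskiy et al. (2016) to $f$ plus the indicator of $\mathcal M$. It states that, for almost every $w$, the tilted function has finitely many critical points. Each lies on an analytic identifiable manifold $\mathcal A$: the restriction to $\mathcal A$ is analytic, and condition 2 of Definition 3.2 holds. Each also extends to an analytic family $x(w')\in\mathcal A$ of critical points for nearby tilts $w'$.

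Differentiate the criticality equation on $\mathcal A$ with respect to the tilt. This gives $Hx'(w)=P_{\mathrm T\mathcal A}$, where $H$ is the Hessian of the tilted restriction. So $H$ is nonsingular. If $H$ has a negative eigenvalue, the point is an active strict saddle. Otherwise it is a strong local minimizer on $\mathcal A$, which by their Theorem 4.7 is equivalent to being a strong local minimizer on $\mathcal M$. □

## B PROOF OF LEMMA 5.1

Let $\Pi$ be the nearest-point projection onto $\mathcal A$. It is $C^3$ on an ambient neighborhood of $\bar x$, and $\Pi'(y)=P_{\mathrm T_y\mathcal A}$ for $y\in\mathcal A$. Set
$$N(x)=x-\Pi x,\qquad D(x)=\|N(x)\|,\qquad F=f\circ\Pi.$$
Inequality (3) at $\bar x$, with $v=0$, shows that $\nabla F(\bar x)=0$. It also shows that $f-F\ge-C\|\cdot-\bar x\|^2$ on $\mathcal M$ near $\bar x$. Below, $x\in\mathcal M$ is close to $\bar x$ and $v\in\partial_{\mathcal M}f(x)$.

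**Step 1: the normal component.** Choose $\mu>0$ and a small closed ball $B$ in $\mathcal M$, centered at $\bar x$ with radius $r$. Arrange that Riemannian subgradients on $B\setminus\mathcal A$ have norm at least $3\mu$, and that $\|\nabla F\|\le\mu/2$ on $B$.

Minimize $f(y)-F(y)+2\mu\|y-x\|$ over $y\in B$. On the boundary its value is at least $-Cr^2+2\mu(r-\|x-\bar x\|)$. This exceeds the value at $y=x$ when $r$ is small and $x$ is sufficiently close to $\bar x$. A minimizer is therefore interior. By Fermat's rule it has a Riemannian subgradient of norm at most $5\mu/2$, so it lies in $\mathcal A$.

It follows that $f(x)-f(\Pi x)\ge2\mu D(x)$. By (3), $\langle v,N(x)\rangle\ge\mu D(x)$ near $\bar x$. Since $\nabla D=N/D$,
$$\langle\nabla D(x),v\rangle\ge\mu\quad\text{whenever }D(x)>0.\tag{13}$$

**Step 2: the tangential component.** Put $y=\Pi x$. For a unit vector $e\in\mathrm T_y\mathcal A$ and small $s>0$, let $z=\Pi(y+se)=y+se+O(s^2)$. Smoothness of $F$ and (3) give
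$$f(y)+s\langle\nabla F(y),e\rangle+Cs^2\ge f(z)\ge f(y)+s\langle v,e\rangle-C(D(x)+s^2).$$
Take $s=\sqrt{D(x)}$, or let $s\downarrow0$ if $D(x)=0$. Since $\Pi'(x)=P_{\mathrm T_y\mathcal A}+O(D(x))$, we obtain
$$\|\Pi'(x)v-\nabla F(\Pi x)\|\le C\sqrt{D(x)}.\tag{14}$$

**Step 3: the unstable coordinate.** The vector field $X=-\operatorname{grad}f|_{\mathcal A}$ is $C^3$ and equals $-\nabla F$ on $\mathcal A$. Choose coordinates $(y_+,y_0)$ centered at $\bar x$ in which its linearization is diagonal, with blocks $A_+\succ0$ and $A_0\preceq0$. The first block is nonempty.

The center-stable manifold theorem (Kelley, 1967) provides a $C^2$ map $\Gamma$, with $\Gamma(0)=0$ and $\Gamma'(0)=0$, such that $X$ is tangent to $\{y_+=\Gamma(y_0)\}$ near the origin. Put $u_0=y_+-\Gamma(y_0)$. Its derivative $Xu_0$ along the field is $C^1$ and vanishes on $\{u_0=0\}$. In the coordinates $(u_0,y_0)$, the partial derivative of $Xu_0$ with respect to $u_0$ equals $A_+$ at the origin. Thus $Xu_0=(A_++o(1))u_0$ near $\bar x$.

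Let $u=u_0\circ\Pi$. Set $e(x)=u(x)/\|u(x)\|$, using a fixed unit vector when $u(x)=0$. By (14),
$$-\langle e(x),u'(x)v\rangle\ge c\|u(x)\|-C\sqrt{D(x)}.\tag{15}$$

**Step 4: the recursion.** Multiply $u$ and $N$ by a cutoff equal to one near $\bar x$, so that they become compactly supported $C^2$ maps on $\mathbb R^d$. Keep $D=\|N\|$. The function $D^{3/2}$ has a $\frac12$-Hölder gradient, because $z\mapsto\|z\|^{3/2}$ does. Define
$$S=\|u\|-K_1D^{3/2},\qquad g(x)=u'(x)^\top e(x)-K_1\nabla(D^{3/2})(x).\tag{16}$$
For large $K_1$, (13) and (15) give
$$-\langle g(x),v\rangle\ge c\|u(x)\|+\sqrt{D(x)}\ge c\big(S(x)_++S(x)_-^{1/3}\big).\tag{17}$$

The map $u'(\bar x)$ is surjective on $\mathrm T_{\bar x}\mathcal M$, and $\nabla(D^{3/2})(\bar x)=0$. Choose $U$ so small that the preceding estimates hold on it, together with $\|P_xg(x)\|\ge c$, $\|g(x)\|\le C$, and $D(x)\le\mu/4$.

Since $\|u(y)\|\ge\langle e(x),u(y)\rangle$, Taylor expansion gives
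$$S(y)\ge S(x)+\langle g(x),y-x\rangle-C\|y-x\|^{3/2},\qquad x\in U,\ y\in\mathcal M.$$
Put $Z_t=-\langle g(x_t),\widetilde v_t-v_t\rangle$. By (4),
$$\Delta_t\ge-\eta_t\langle g(x_t),v_t\rangle+\eta_tZ_t-C\|\eta_t\widetilde v_t\|^\kappa.\tag{18}$$
Taking expectations and using (17) proves (6). Lipschitz continuity of $S$ and (4) prove (7).

For (8), centering and excitation give $\mathbb E_t(Z_t)_+=\frac12\mathbb E_t|Z_t|\ge c$. Hölder's inequality gives $\mathbb E_t(Z_t)_+\le s+C\,\mathbb P_t(Z_t\ge s)^{1/q}$ for every $s>0$. Hence $\mathbb P_t(Z_t\ge c_0)\ge c_0$ for some $c_0>0$. The first term on the right of (18) is nonnegative. By Markov's inequality, the error term exceeds $c_0\eta_t/2$ with probability at most $C\eta_t^{\kappa-1}$, which is at most $c_0/2$ for small $\eta_t$. This proves (8). □

## C ESCAPE FROM A SADDLE

Fix $U$ and $S$ from Appendix B. All stepsizes considered here are at most $1/2$ and small enough for Lemma 5.1. Let
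$$\psi_1(w)=\frac w{1+w},\qquad\psi_2(w)=\log(1+w).$$
For either function $\psi$, and $w,w+y\ge0$,
$$\psi(w+y)-\psi(w)\ge\psi'(w)\Big(y-\frac{y^2}{1+w+y}\Big)\ge\psi'(w)\big(y-(1+w)|y|^p\big).\tag{19}$$
The first inequality is an identity for $\psi_1$, and for $\psi_2$ it follows from $\log z\ge1-1/z$. The second uses $|y|^{2-p}\le1+|y|\le(1+w)(1+w+y)$.

### C.1 Departure after separation

**Lemma C.1.** *Let $p\in(1,2]$ and $\sum_t\eta_t=\infty$. There is a constant $K_2$ such that, on $\{S_n\ge3K_2\eta_n^{1/q}\}$,*
$$\mathbb P_n(x_t\notin U\text{ for some }t\ge n)\ge\tfrac12.$$

*Proof.* Put $a=K_2\eta_n^{1/q}$, $w_t=(S_t)_+/a$, and $y_t=w_{t+1}-w_t$. Let $T_*$ be the first $t\ge n$ with $x_t\notin U$ or $w_t<1$.

We have $\kappa-1\ge1/q$, $p-1=p/q$, and $\eta_t\le\eta_n$. So for $n\le t<T_*$, (6) and (7) give
$$\mathbb E_ty_t\ge c\eta_tw_t-C\eta_t/K_2,\qquad\mathbb E_t|y_t|^p\le C\eta_t/K_2^p.$$
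For large $K_2$, (19) shows that $\psi_1(w_t)$ has drift at least $c\eta_tw_t/(1+w_t)^2$ before $T_*$. There $1\le w_t\le C/a$, so the drift is at least a fixed positive multiple of $\eta_t$. Since $\psi_1$ is bounded and $\sum_t\eta_t=\infty$, we have $T_*<\infty$ almost surely.

Let $P=\mathbb P_n(x_{T_*}\notin U)$. Optional stopping gives $\frac34\le\mathbb E_n\psi_1(w_{T_*})\le P+\frac12(1-P)$. Hence $P\ge\frac12$. □

### C.2 The two-scale potential

**Lemma C.2.** *Let $p>3/2$. There are a constant $K\ge3K_2+1$ and a convex, nondecreasing, 1-Lipschitz function $\varphi$ vanishing on $(-\infty,0]$ with the following property. Set $a_\eta=K\eta^{(3-q)/2}$ and*
$$W_\eta(s)=\frac{\sqrt\eta}{a_\eta}\,\varphi\Big(\frac{s+\eta^{3/5}}{\sqrt\eta}\Big),\qquad V_\eta(s)=\psi(W_\eta(s))-\eta^{q/2-1}\big(s_-^2+\eta^{6/5}\big)^{1/3}.$$
*For sufficiently small $\eta=\eta_t$,*
$$\mathbb E_tV_\eta(S_{t+1})\ge V_\eta(S_t)+c\eta^{q/2}.\tag{20}$$
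*This holds on $\{x_t\in U,\ W_\eta(S_t)\le1\}$ when $\psi=\psi_1$, and on $\{x_t\in U\}$ when $\psi=\psi_2$.*

*Proof.* Write $h=\sqrt\eta$ and $\beta=\eta^{3/5}$. Since $2\le q<3$, we have $\beta\le h\le a_\eta$.

**Gain from excitation.** Let $z=(S_t+\beta)/h$ and $z^+=z+\Delta_t/h$. Suppose $z\ge0$. Since $\kappa=3/2$ and $(S_t)_+\ge h(z-1)$, (6) and (8) provide $c_1\in(0,1)$ and $C_1>0$ such that
$$\mathbb E_t(z^+-z)\ge h^2(c_1z-C_1),\qquad\mathbb P_t(z^+-z\ge c_1h)\ge c_1.$$
Set $z_0=2C_1/c_1$ and $L=4C_1/c_1^3$. Define $\varphi=0$ on $(-\infty,0]$ and
$$\varphi'(z)=\min\Big\{1,\frac{e^{Lz}-1}{e^{L(z_0+1)}-1}\Big\},\qquad z\ge0.$$

If $z\ge z_0$, convexity gives $\mathbb E_t\varphi(z^+)-\varphi(z)\ge\varphi'(z_0)c_1h^2z/2$.

If $0\le z\le z_0$, consider the remainder $\varphi(z^+)-\varphi(z)-\varphi'(z)(z^+-z)$. It is always nonnegative. On $\{z^+-z\ge c_1h\}$ it is at least $\frac12\varphi''(z)c_1^2h^2$, because the right derivative $\varphi''$ increases on $[0,z_0+1)$. Since $\varphi''\ge L\varphi'$ on that interval,
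$$\mathbb E_t\varphi(z^+)-\varphi(z)\ge h^2\Big(\frac{c_1^3}2\varphi''(z)-C_1\varphi'(z)\Big)\ge\frac{c_1^3}4\varphi''(0)\,h^2.$$
As $\varphi(z)\le z$, the two cases give a constant $c_2>0$ with
$$\mathbb E_t\varphi(z^+)-\varphi(z)\ge c_2\eta(1+\varphi(z)),\qquad z\ge0.\tag{21}$$

**Loss from spikes.** Let $w=W_\eta(S_t)$ and $y=W_\eta(S_{t+1})-w$. If $z\ge0$, then (21) and $h\le a_\eta$ give
$$\mathbb E_ty\ge c_2\eta\Big(\frac h{a_\eta}+w\Big)\ge\frac{c_2}K\,\eta^{q/2}(1+w).$$
By (7) and the identity $p(q-1)=q$,
$$\mathbb E_t|y|^p\le C(\eta/a_\eta)^p=CK^{-p}\eta^{q/2}.$$
Fix $K\ge3K_2+1$ so large that $CK^{-p}\le c_2/(2K)$. In both cases of the lemma, $(1+w)\psi'(w)\ge1/2$. So (19) gives
$$\mathbb E_t\psi(W_\eta(S_{t+1}))-\psi(W_\eta(S_t))\ge c\eta^{q/2}\,\mathbf 1\{S_t\ge-\beta\}.\tag{22}$$
When $S_t<-\beta$, (22) holds because $w=0$.

**Return from the negative side.** Let $H(z)=(z_-^2+1)^{1/3}$ and $H_\beta(s)=\beta^{2/3}H(s/\beta)$. The derivative $H'$ is nonpositive, bounded, and Lipschitz. Also $|H'(z)|\,z_-^{1/3}\ge c$ for $z\le-1$.

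The first-order Taylor remainder of $H_\beta$ is therefore at most $C\beta^{2/3}|\Delta_t/\beta|^p$. By (6) and (7),
$$\mathbb E_tH_\beta(S_{t+1})-H_\beta(S_t)\le-c\eta\,\mathbf 1\{S_t<-\beta\}+C\beta^{-1/3}\eta^{3/2}+C\beta^{2/3-p}\eta^p.$$
The two errors are $C\eta^{13/10}$ and $C\eta^{2(p+1)/5}$. Both are $o(\eta)$ because $p>3/2$. Multiplying by $-\eta^{q/2-1}$ and adding (22) proves (20). □

### C.3 Proof of Theorem 5.2

It suffices to find $c>0$ such that, for arbitrarily large deterministic $n$,
$$\mathbb P_n(x_t\notin U\text{ for some }t\ge n)\ge c\quad\text{almost surely}.\tag{23}$$
Indeed, let $E_m=\{x_t\in U\text{ for all }t\ge m\}$. Then (23) gives $\mathbb P_n(E_m)\le1-c$ for those $n\ge m$. Lévy's zero–one law gives $\mathbb P_n(E_m)\to\mathbf 1_{E_m}$, so $\mathbb P(E_m)=0$.

In both cases of the theorem $\sum_t\eta_t=\infty$, so Lemma C.1 applies.

**Case 1: a divergent series.** Use $V_\eta$ with $\psi=\psi_1$. It is bounded uniformly in $\eta$ on the range of $S$.

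We first control its dependence on $\eta$. The quantity $h\varphi(s/h)$ is nonnegative, nonincreasing in $h$, and 1-Lipschitz in $s$. Also $a_\eta\ge\sqrt\eta$, and $a_\eta$ is nondecreasing in $\eta$. Hence, for $\eta'\le\eta$,
$$W_{\eta'}(s)\ge W_\eta(s)-\frac{\eta^{3/5}-(\eta')^{3/5}}{\sqrt\eta}\ge W_\eta(s)-6\big(\eta^{1/10}-(\eta')^{1/10}\big).$$
The same bound holds for $V$, because $\psi_1$ is nondecreasing and 1-Lipschitz and the subtracted term is nondecreasing in $\eta$. These losses telescope along a nonincreasing schedule.

Let $T_*$ be the first $t\ge n$ with $x_t\notin U$ or $W_{\eta_t}(S_t)>1$. Summing (20) gives
$$\mathbb E_n\sum_{n\le t<T_*}\eta_t^{q/2}\le C.$$
Since the full series diverges, $T_*<\infty$ almost surely.

If $W_\eta(s)>1$, then $s+\eta^{3/5}>a_\eta$. The inequality $(q-1)(q-2)\ge0$ is equivalent to $(3-q)/2\le1/q$. Therefore
$$s\ge(K-1)\eta^{(3-q)/2}\ge3K_2\eta^{1/q}.$$
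At time $T_*$, either the iterate has left $U$ or Lemma C.1 applies. This proves (23) with $c=1/2$.

**Case 2: an abrupt schedule.** Let $n,\dots,m$ be the indices of a late block, with stepsize $h=h_k$. We first show that an iterate remaining in $U$ is likely to satisfy $D(x_m)=O(h)$.

Choose a smooth nondecreasing function $\chi$ with $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. Put $J_\ell(x)=\chi(D(x)/\ell)$. For $0<\ell\le1+\mu$, its gradient is bounded by $C/\ell$. Its Hessian in $x$ and its second derivative in $\ell$ are bounded by $C/\ell^2$. By (4) and (13), on $\{x_t\in U\}$,
$$\mathbb E_tJ_\ell(x_{t+1})\le J_\ell(x_t)-\frac{\mu h}\ell\,\chi'\Big(\frac{D(x_t)}\ell\Big)+C(h/\ell)^p.$$
Since $\chi'(D/\ell)=0$ unless $D\le\ell$, expansion in $\ell$ gives
$$J_{\ell+\mu h}(x_t)\ge J_\ell(x_t)-\frac{\mu h}\ell\,\chi'\Big(\frac{D(x_t)}\ell\Big)-C(h/\ell)^2.$$
Take $K_3\ge1$, $h\le1/K_3$, and $\ell_t=K_3h+\mu h(m-t)$. The two inequalities combine, for $n\le t<m$, to give
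$$\mathbb E_tJ_{\ell_{t+1}}(x_{t+1})\le J_{\ell_t}(x_t)+C(h/\ell_{t+1})^p.$$
We have $\ell_n\ge\mu/2$ and $D\le\mu/4$ on $U$, so $J_{\ell_n}=0$ on $U$. Sum up to the first exit from $U$ and use $J\ge0$. This gives
$$\mathbb P_n\big(x_n,\dots,x_m\in U,\ D(x_m)\ge K_3h\big)\le C\sum_{j\ge0}(K_3+\mu j)^{-p}\le\tfrac12$$
for a sufficiently large fixed $K_3$.

If $x_m\in U$ and $D(x_m)<K_3h$, then (16) gives $S_m\ge-Ch^{3/2}$. By (8), with conditional probability at least $c$,
$$S_{m+1}\ge ch_k-Ch_k^{3/2}\ge3K_2h_{k+1}^{1/q}.$$
The last inequality holds for large $k$ by (5). Lemma C.1 at time $m+1$ now proves (23). □

## D ORACLES THAT PREVENT MINIMIZATION

Fix $s,\sigma_0>0$ and a Borel selection $v_t=v(x_t)\in\partial_{\mathcal M}f(x_t)$. Let $\zeta_t=P_{x_t}\omega_t$, where the $\omega_t$ are i.i.d. $\mathcal N(0,s^2I)$. All coins below are conditionally independent of $\omega_t$.

Both constructions satisfy Assumption 3.1 with $\sigma=s\sqrt d+2\sigma_0$ and $\nu=s/\sqrt{2\pi}$. Excitation holds because shifting a centered Gaussian cannot decrease its absolute first moment, and $\zeta_t$ is present with probability at least $1/2$. Since $s$ and $\sigma_0$ are arbitrary, every $\sigma>0$ is covered.

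### D.1 Forcing a step

Let $\xi_t$ be a history-measurable tangent vector with $\|\xi_t\|\le R_0$. Define
$$\widetilde v_t=\begin{cases}-\xi_t/\eta_t&\text{with probability }\alpha_t=c\eta_t^p,\\[2pt] v_t+\zeta_t+\dfrac{\alpha_t}{1-\alpha_t}\,(v_t+\xi_t/\eta_t)&\text{otherwise.}\end{cases}\tag{24}$$
This oracle is unbiased. Take $c$ small enough that $\alpha_t\le1/2$. The non-Gaussian part of the noise has $L^p$ norm at most $3c^{1/p}(G\eta_1+R_0)$, which is at most $2\sigma_0$ after decreasing $c$. In the first case of (24), $x_{t+1}=\mathcal R_{x_t}(\xi_t)$.

### D.2 Stabilizing a critical point

Fix a critical point $\bar x$ and deterministic numbers $\lambda_t\ge\lambda_*:=\max\{4\rho_{\mathcal M},\sigma_0/\tau\}$. Put
$$r_t=\|x_t-\bar x\|,\qquad b_t=\lambda_tP_{x_t}(x_t-\bar x),\qquad\alpha_t=(\lambda_tr_t/\sigma_0)^q.$$
Draw $B_t\sim\mathrm{Bernoulli}(\min\{1,\alpha_t\})$ and return
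$$\widetilde v_t=v_t+\zeta_t+(1-B_t/\alpha_t)\,b_t,\tag{25}$$
omitting the last term unless $0<\alpha_t\le1$. That term is centered. Its $L^p$ norm is at most $\|b_t\|(1+\alpha_t^{-1/q})\le2\sigma_0$.

**Lemma D.1.** *Fix a time $n$. For $t\ge n$ let $I_t=\prod_{n\le j<t}(1-B_j)$ and $m_t=\mathbb E_n[I_tr_t^q]$. If $\theta_t:=\lambda_t\eta_t\le1$, then*
$$m_{t+1}\le\Big(1-\frac{\theta_t}2\Big)m_t+C\theta_t\Big(\frac{\eta_t}{\lambda_t}\Big)^{q/2},\qquad\mathbb E_n[I_tB_t]\le\Big(\frac{\lambda_t}{\sigma_0}\Big)^qm_t.\tag{26}$$

*Proof.* The second bound follows from $\mathbb P_t(B_t=1)\le\alpha_t$.

If $B_t=0$, then $\alpha_t\le1$ and $x_{t+1}$ equals $x':=\mathcal R_{x_t}(-\eta_t(v_t+b_t+\zeta_t))$. It therefore suffices to bound $\mathbb E_t\|x'-\bar x\|^q$ on $\{\alpha_t\le1\}$. On this event, $\|b_t\|\le\sigma_0$ and $r_t\le\tau$.

Adding (3) at $x_t$ and at $\bar x$ gives $\langle v_t,x_t-\bar x\rangle\ge-\rho_{\mathcal M}r_t^2$. By (2), $\langle b_t,x_t-\bar x\rangle\ge\frac34\lambda_tr_t^2$. Thus
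$$\langle v_t+b_t,x_t-\bar x\rangle\ge\lambda_tr_t^2/2.$$
The Hessian of $\|\cdot-\bar x\|^q$ has norm at most $C\|\cdot-\bar x\|^{q-2}$. Taylor expansion, (4), the Gaussian moments, and $q\ge2$ give
$$\mathbb E_t\|x'-\bar x\|^q\le(1-\theta_t)r_t^q+C\eta_t^2r_t^{q-2}+C\eta_t^q.$$
Write $\eta_t^2=\theta_t(\eta_t/\lambda_t)$. By Young's inequality, the middle term is at most $\theta_t\big(r_t^q/2+C(\eta_t/\lambda_t)^{q/2}\big)$. Finally,
$$\eta_t^q=\theta_t^{q/2}(\eta_t/\lambda_t)^{q/2}\le\theta_t(\eta_t/\lambda_t)^{q/2}.$$
Multiplying by $I_t$ and taking expectations proves the first bound. □

**Lemma D.2.** *Under (25), or under the oracle $v_t+\zeta_t$, the following holds for all sufficiently large $n$: from every initial point, $\mathbb P(r_n<\epsilon)>0$ for every $\epsilon>0$.*

*Proof.* By the inverse function theorem and compactness, there is $\epsilon_0>0$ with the following property. Whenever $x,y\in\mathcal M$ and $\|x-y\|<\epsilon_0$, we have $y=\mathcal R_x(\xi)$ for some $\xi$ at which $\mathcal R_x$ is continuous.

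Given the history and the coin, the step has a positive density on the tangent space. So $x_{t+1}$ enters any neighborhood of any $y$ within $\epsilon_0$ of $x_t$ with positive conditional probability. By connectedness and compactness, for large $n$ there is a chain $y_1=x_1,\dots,y_n=\bar x$ with consecutive distances below $\epsilon_0/2$. Following this chain within distance $\min\{\epsilon,\epsilon_0/2\}$ has positive probability. □

### D.3 Proof of Theorem 5.3

Regularity gives $k\ge1$ such that $\eta_j\le C(t/j)^k\eta_t$ for all $j\le t$. Use (25) with
$$\lambda_t=\max\{\lambda_*,\,4kq/(t\eta_t)\}.$$
Then $\theta_t=\max\{\lambda_*\eta_t,4kq/t\}\to0$. Put
$$e_t=(\eta_t/\lambda_t)^{q/2}=\min\Big\{\frac{\eta_t}{\lambda_*},\frac{t\eta_t^2}{4kq}\Big\}^{q/2}.$$
Take $n$ so large that $\theta_t\le1$ for $t\ge n$. For $n\le j<t$,
$$e_j\le C(t/j)^{kq}e_t,\qquad Q_{j,t}:=\prod_{j<i<t}(1-\theta_i/4)\le(2j/t)^{kq}.$$
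Hence $e_jQ_{j,t}\le Ce_t$. Telescoping also gives $\sum_{n\le j<t}\theta_jQ_{j,t}\le4$.

Work on the event $\{r_n^q\le e_n\}$. Unroll (26) and use $1-\theta/2\le(1-\theta/4)^2$. For $t>n$ this yields
$$m_t\le e_nQ_{n,t}^2+C\sum_{n\le j<t}\theta_je_jQ_{j,t}^2\le Ce_t,$$
with $C$ independent of $n$. Since $\lambda_t^qe_t=\theta_t^{q/2}$, the second bound in (26) gives
$$\mathbb P_n(B_t=1\text{ for some }t\ge n)\le C\sum_{t\ge n}\big(\eta_t^{q/2}+t^{-q/2}\big).$$
Because $q>2$, the right side is below $1/2$ for large $n$.

Moreover $\sum_tm_t<\infty$, so $r_t\to0$ almost surely on the event that $B_t=0$ for all $t\ge n$. By Lemma D.2, the event $\{r_n^q\le e_n\}$ has positive probability. Therefore $\mathbb P(x_t\to\bar x)>0$.

Only the values of $\lambda_t$ for large $t$ entered the estimates. If $t\eta_t\to\infty$, we may thus take $\lambda_t\equiv\lambda_*$, which makes the oracle independent of time and of the schedule. □

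## E PROOFS OF THE CONVERGENCE THEOREMS

### E.1 Proofs of Theorems 5.4 and 5.5

**Sufficiency.** Condition (b) forces $\eta_t\to0$ and $q/2<p$, that is, $p>3/2$. Since $q\ge2$, it also forces $\sum_t\eta_t=\infty$.

Under (b), or under an abrupt schedule, Lemma A.1 gives convergence to a critical point. Theorem 5.2 excludes each of the finitely many active strict saddles. This proves (b)$\Rightarrow$(a) and Theorem 5.5.

**Necessity of the first condition.** Suppose $\sum_t\eta_t^p=\infty$. Use (24) with independent coins and tangent vectors $\xi_t$ of a small fixed norm $r$. By (4), each forced step moves the iterate by at least $r/2$. By the Borel–Cantelli lemma, infinitely many steps are forced. The iterates almost surely fail to converge.

**Necessity of the second condition.** Let $\bar x$ be a global maximizer of $f|_{\mathcal M}$. By (3), all its Riemannian subgradients vanish, so it is critical. It is not a local minimizer. Otherwise $f|_{\mathcal M}$ would be constant near $\bar x$, and the critical set would be infinite.

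Suppose $\sum_t\eta_t^{q/2}<\infty$. If $p<2$, Theorem 5.3 contradicts (a).

If $p=2$, then $\sum_t\eta_t<\infty$. Use the oracle $v_t+\zeta_t$, and put $\epsilon=\operatorname{dist}(\bar x,\mathcal L)/3$. The conditional expected path length after time $n$ is at most $C\sum_{t\ge n}\eta_t$, which is below $\epsilon/2$ for large $n$. By Lemma D.2 and Markov's inequality, with positive probability all iterates after time $n$ lie within $2\epsilon$ of $\bar x$. Again (a) fails.

Finally, $\eta_t=t^{-2/3}$ is regular and satisfies (b) whenever $p>3/2$. □

### E.2 Proof of Theorem 5.6

**Part 1.** For each saddle $\bar x$, take $U$ from Lemma 5.1. Choose $\epsilon$ so small that $B(\bar x,2\epsilon)\cap\mathcal M\subset U$ and (12) holds.

Outside these $\epsilon$-balls and the $\varepsilon$-neighborhood of $\mathcal L$, we have $\Theta\ge c$. By (11), the expected number of indices $t\le T$ spent there is at most $C(1+T\eta^p)/\eta$.

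For one saddle, let an *excursion* start on entry into $B(\bar x,\epsilon)$ and end at the next exit from $U$. With $\psi=\psi_2$, we have $|V_\eta(S)|\le C\log(1/\eta)$. By (20), each excursion has conditional expected duration at most $C\eta^{-q/2}\log(1/\eta)$.

Let $n_T$ count the excursions started by time $T$. Let $Y_t$ indicate that an excursion has started by time $t$ and has not ended by time $t$. This variable is $\mathcal F_{t-1}$-measurable. The function $\chi=\chi_{\bar x,\epsilon}$ equals one at the start of an excursion and zero at its end. Hence
$$n_T-1\le\sum_{t<T}Y_t\big(\chi(x_t)-\chi(x_{t+1})\big).$$
By (12), $\mathbb E n_T\le C(1+T\eta^p)$.

Sum over excursions and saddles, and use $q\ge2$. The expected number of indices $t\le T$ with $\operatorname{dist}(x_t,\mathcal L)>\varepsilon$ is then at most
$$A=C(1+T\eta^p)\,\eta^{-q/2}\log(1/\eta).$$
This bound is uniform over initial points and histories, so it also holds conditionally after any stopping time. Restart whenever $\lceil2A\rceil$ further such indices have accumulated. By Markov's inequality, each group is completed by time $T$ with conditional probability at most $1/2$. The count therefore reaches $j\lceil2A\rceil$ with probability at most $2^{-j}$. Taking $j=\lceil\log_2(1/\delta)\rceil$ proves (9).

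**Part 2.** Use (25) with the constant value $\lambda=\max\{\lambda_*,\sigma_0/\varepsilon\}$, and apply Lemma D.1 with $n=1$. Since $m_1=0$, (26) gives, for $\lambda\eta\le1$,
$$m_t\le C\eta^{q/2},\qquad\mathbb E[I_tB_t]\le C\eta^{q/2}.\tag{27}$$
Thus $B_1=\dots=B_T=0$ with probability at least $1-CT\eta^{q/2}$. On this event, $r_t\le\sigma_0/\lambda\le\varepsilon$ for all $t\le T$.

**Part 3.** By the Hopf–Rinow theorem and measurable selection, there is a bounded Borel tangent field $\xi$ with $\exp_x(\xi(x))=\bar x$. Give the oracle a state $I_t\in\{0,1\}$, starting from $I_1=0$.

- If $I_t=1$, use the oracle of part 2 and set $I_{t+1}=1-B_t$.
- If $I_t=0$, use (24) with $\xi_t=\xi(x_t)$, and set $I_{t+1}=1$ exactly when the step is forced.

A transition from state zero to state one lands at $\bar x$, so it contributes nothing to $m_{t+1}=\mathbb E[I_{t+1}r_{t+1}^q]$. Hence (26) and (27) remain valid. It follows that
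$$\mathbb P(I_{t+1}=0)\le(1-c\eta^p)\,\mathbb P(I_t=0)+C\eta^{q/2}.$$
Solving this recursion and applying Markov's inequality gives
$$\mathbb P(r_t>\varepsilon)\le\mathbb P(I_t=0)+m_t/\varepsilon^q\le e^{-c\eta^p(t-1)}+C\eta^{q/2-p}.\qquad\square$$
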